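# A Counting Proof of the Criterion for Reading Dependencies from the Minimal Undirected Independence Map of a Weakly Transitive Graphoid

Claude

*Autonomous unpublished manuscript*

## Abstract

Peña, Nilsson, Björkegren and Tegnér (2009) proved that a single-path criterion identifies exactly the dependencies that can be derived from the minimal undirected independence map of a graphoid satisfying weak transitivity. We give a simpler proof of their theorem, with the same hypotheses and conclusion. It rests on one elementary lemma, which describes how the number of paths between two nodes changes when one more node is allowed in their interior. Soundness follows by solving $1=a+bc$ in non-negative integers. Completeness follows by substituting zeros and ones into the same lemma.

**Keywords:** graphical models, graphoids, weak transitivity, vertex separation, path counting

## 1. Introduction

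Separation in the minimal undirected independence map $G$ of a graphoid $M$ guarantees independence in $M$, but an unblocked path does not guarantee dependence. Some dependencies can nevertheless be deduced from those that the edges of $G$ stand for. Bouckaert (1995) characterized the ones that follow from the graphoid properties. Peña et al. (2009, Theorems 5 and 6) characterized the ones that follow when weak transitivity is also available: they are the dependencies witnessed by two nodes with exactly one unblocked path between them.

The original proof treats the two halves of this result separately. Soundness is an induction on the length of the path, whose first case constructs a partition of the nodes and verifies two separation statements about it. Completeness uses different arguments about paths for decomposition, contraction and weak transitivity. The last of these shows in turn that a concatenation of two paths is unblocked, is a path, and is unique. We know of no later simplification. The version for covariance graphs in Peña (2013) follows the same pattern for soundness and obtains completeness from the 2009 theorem. The path expansion of Jones and West (2005) explains why a single path implies dependence in the Gaussian case, but it does not address derivability or general graphoids.

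Here we replace all these arguments by one counting lemma. The idea behind it, admitting interior nodes one at a time, is that of the classical recurrences of McNaughton and Yamada (1960) and Warshall (1962). A Boolean form is known in graphical models as partial closure (Wermuth et al., 2006). Our contribution is to observe that the recurrence, although only an upper bound on the number of paths in general, is exact wherever the theorem needs it.

Section 2 fixes the terminology. Section 3 contains the lemma, and Section 4 deduces soundness and completeness from it. Section 5 compares the proof with earlier ones.

## 2. Preliminaries

Let $\mathbf U$ be a finite set. Bold letters denote subsets of $\mathbf U$, juxtaposition denotes union, and an element is identified with its singleton. The sets occurring in a statement or rule are mutually disjoint, and $V$ is always a single element.

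An independence model $M$ is a set of statements $\mathbf X\perp\mathbf Y|\mathbf Z$. If such a statement is not in $M$, we say that the dependence $\mathbf X\not\perp\mathbf Y|\mathbf Z$ holds in $M$. A *graphoid* is a model with the first five properties below, and a *WT graphoid* has all six.

- Symmetry: $\mathbf X\perp\mathbf Y|\mathbf Z\Rightarrow\mathbf Y\perp\mathbf X|\mathbf Z$.
- Decomposition: $\mathbf X\perp\mathbf{YW}|\mathbf Z\Rightarrow\mathbf X\perp\mathbf Y|\mathbf Z$.
- Weak union: $\mathbf X\perp\mathbf{YW}|\mathbf Z\Rightarrow\mathbf X\perp\mathbf Y|\mathbf{ZW}$.
- Contraction: $\mathbf X\perp\mathbf Y|\mathbf{ZW}\wedge\mathbf X\perp\mathbf W|\mathbf Z\Rightarrow\mathbf X\perp\mathbf{YW}|\mathbf Z$.
- Intersection: $\mathbf X\perp\mathbf Y|\mathbf{ZW}\wedge\mathbf X\perp\mathbf W|\mathbf{ZY}\Rightarrow\mathbf X\perp\mathbf{YW}|\mathbf Z$.
- Weak transitivity: $\mathbf X\perp\mathbf Y|\mathbf Z\wedge\mathbf X\perp\mathbf Y|\mathbf ZV\Rightarrow\mathbf X\perp V|\mathbf Z\vee V\perp\mathbf Y|\mathbf Z$.

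Let $G$ be an undirected graph over $\mathbf U$. Paths have no repeated nodes, and the nodes of a path other than its ends are its *interior* nodes. A set *blocks* a path if it contains one of its nodes. We write $sep(\mathbf X,\mathbf Y|\mathbf Z)$ if $\mathbf Z$ blocks every path from $\mathbf X$ to $\mathbf Y$. Separation is symmetric. It is also *monotone*: it persists when $\mathbf X$ or $\mathbf Y$ shrinks or $\mathbf Z$ grows.

The graph $G$ is a *minimal undirected independence (MUI) map* of $M$ if $sep(\mathbf X,\mathbf Y|\mathbf Z)$ always implies $\mathbf X\perp\mathbf Y|\mathbf Z$, and no edge can be deleted without losing this property. Like the original proof, we use the standard description of this graph: a graphoid has a unique MUI map, in which $A$ and $B$ are adjacent iff $A\not\perp B|\mathbf U\setminus(AB)$ (Pearl and Paz, 1987; Pearl, 1988). No other outside result is needed.

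## 3. Counting Paths

For distinct nodes $A,B\notin\mathbf R$, let $n_{\mathbf R}(A,B)=n_{\mathbf R}(B,A)$ be the number of paths in $G$ from $A$ to $B$ whose interior nodes all lie in $\mathbf R$. Call $\mathbf R=\mathbf U\setminus(\mathbf{XYZ})$ the *free set* of the triple $(\mathbf X,\mathbf Y|\mathbf Z)$. For this $\mathbf R$,

$$sep(\mathbf X,\mathbf Y|\mathbf Z)\iff n_{\mathbf R}(A,B)=0\ \text{ for all }A\in\mathbf X,\ B\in\mathbf Y.\tag{1}$$

Indeed, every path counted on the right avoids $\mathbf Z$, and a shortest path from $\mathbf X$ to $\mathbf Y$ avoiding $\mathbf Z$ has its interior in $\mathbf R$.

**Lemma 1** *Let $A$, $B$ and $V$ be distinct nodes outside $\mathbf R$. Then*

$$n_{\mathbf R}(A,B)\ \le\ n_{\mathbf RV}(A,B)\ \le\ n_{\mathbf R}(A,B)+n_{\mathbf R}(A,V)\,n_{\mathbf R}(V,B).$$

*The upper bound is attained if no path counted by $n_{\mathbf R}(A,B)$ has an interior node, and in particular if $n_{\mathbf R}(A,B)=0$.*

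**Proof** Among the paths counted by $n_{\mathbf RV}(A,B)$, exactly $n_{\mathbf R}(A,B)$ avoid $V$. Cutting at $V$ maps the others injectively to pairs $(P,Q)$, with $P$ counted by $n_{\mathbf R}(A,V)$ and $Q$ by $n_{\mathbf R}(V,B)$. This gives both bounds.

If a pair $(P,Q)$ does not arise in this way, then $P$ meets $Q$ before reaching $V$. Their first common node $C$ along $P$ lies in $\mathbf R$. Following $P$ to $C$ and then $Q$ to $B$ gives a path counted by $n_{\mathbf R}(A,B)$ that has the interior node $C$. ■

## 4. Reading Dependencies

We first recall the definitions of Peña et al. (2009). Let $G$ be the MUI map of a WT graphoid $M$. The *dependence base* $bas(M)$ consists of the statements $A\not\perp B|\mathbf U\setminus(AB)$ with $A$ and $B$ adjacent in $G$. Its *closure* $WT^{sep(G)}_{bas(M)}$ is the smallest set of dependencies that contains $bas(M)$ and is closed under the following rules.

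- Symmetry: $\mathbf Y\not\perp\mathbf X|\mathbf Z\Rightarrow\mathbf X\not\perp\mathbf Y|\mathbf Z$.
- Decomposition: $\mathbf X\not\perp\mathbf Y|\mathbf Z\Rightarrow\mathbf X\not\perp\mathbf{YW}|\mathbf Z$.
- Weak union: $\mathbf X\not\perp\mathbf Y|\mathbf{ZW}\Rightarrow\mathbf X\not\perp\mathbf{YW}|\mathbf Z$.
- Contraction1: $\mathbf X\not\perp\mathbf{YW}|\mathbf Z\wedge sep(\mathbf X,\mathbf W|\mathbf{ZY})\Rightarrow\mathbf X\not\perp\mathbf Y|\mathbf Z$.
- Contraction2: $\mathbf X\not\perp\mathbf{YW}|\mathbf Z\wedge sep(\mathbf X,\mathbf W|\mathbf Z)\Rightarrow\mathbf X\not\perp\mathbf Y|\mathbf{ZW}$.
- Intersection: $\mathbf X\not\perp\mathbf{YW}|\mathbf Z\wedge sep(\mathbf X,\mathbf W|\mathbf{ZY})\Rightarrow\mathbf X\not\perp\mathbf Y|\mathbf{ZW}$.
- Weak transitivity1: $\mathbf X\not\perp V|\mathbf Z\wedge V\not\perp\mathbf Y|\mathbf Z\wedge sep(\mathbf X,\mathbf Y|\mathbf Z)\Rightarrow\mathbf X\not\perp\mathbf Y|\mathbf ZV$.
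- Weak transitivity2: $\mathbf X\not\perp V|\mathbf Z\wedge V\not\perp\mathbf Y|\mathbf Z\wedge sep(\mathbf X,\mathbf Y|\mathbf ZV)\Rightarrow\mathbf X\not\perp\mathbf Y|\mathbf Z$.

From now on these names refer to the rules, and the members of the closure are called *derivable*. Each rule is a contrapositive of a WT graphoid property, and separation implies independence. Hence every derivable dependence holds in $M$.

**Definition 2** *(Peña et al., 2009) We write $con(\mathbf X,\mathbf Y|\mathbf Z)$ if, for some $A\in\mathbf X$ and $B\in\mathbf Y$, the set $(\mathbf X\setminus A)(\mathbf Y\setminus B)\mathbf Z$ leaves exactly one path from $A$ to $B$ unblocked.*

In terms of the free set $\mathbf R=\mathbf U\setminus(\mathbf{XYZ})$, the definition reads

$$con(\mathbf X,\mathbf Y|\mathbf Z)\iff n_{\mathbf R}(A,B)=1\ \text{ for some }A\in\mathbf X,\ B\in\mathbf Y.\tag{2}$$

Thus $sep$ and $con$ refer to the same table of counts: the former says that every entry is 0, and the latter that some entry is 1. We use (1) and (2) throughout, beginning with soundness.

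**Theorem 3** *For the MUI map $G$ of any WT graphoid $M$, if $con(\mathbf X,\mathbf Y|\mathbf Z)$, then $\mathbf X\not\perp\mathbf Y|\mathbf Z$ is in $WT^{sep(G)}_{bas(M)}$.*

**Proof** Weak union and symmetry lead from $A\not\perp B|(\mathbf X\setminus A)(\mathbf Y\setminus B)\mathbf Z$ to $\mathbf X\not\perp\mathbf Y|\mathbf Z$. It is therefore enough to derive $A\not\perp B|\mathbf Z$ whenever $con(A,B|\mathbf Z)$. We use induction on the size of the free set. If it is empty, then $A$ and $B$ are adjacent and the dependence is in $bas(M)$.

Otherwise, write the free set as $\mathbf RV$, where $V$ is an interior node of the unique unblocked path if that path has one, and is any free node if not. By this choice, no path counted by $n_{\mathbf R}(A,B)$ has an interior node. Lemma 1 gives

$$1=n_{\mathbf R}(A,B)+n_{\mathbf R}(A,V)\,n_{\mathbf R}(V,B).\tag{3}$$

For any ordering $(I,J,K)$ of the three nodes $A,B,V$,

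$$n_{\mathbf R}(I,J)=1\ \text{ and }\ n_{\mathbf R}(I,K)=0\quad\Longrightarrow\quad I\not\perp J|\mathbf Z\ \text{ is derivable}.\tag{4}$$

Indeed, the induction hypothesis gives $I\not\perp J|\mathbf ZK$, weak union gives $I\not\perp JK|\mathbf Z$, and contraction1 removes $K$ because $sep(I,K|\mathbf ZJ)$. Now (3) can hold in only two ways.

- The first term is 1 and one factor of the product is 0. Then (4) applies to $(A,B,V)$ or to $(B,A,V)$, and gives $A\not\perp B|\mathbf Z$ up to symmetry.
- The first term is 0 and both factors are 1. Then (4) applies to $(A,V,B)$ and to $(B,V,A)$, and gives $A\not\perp V|\mathbf Z$ and $B\not\perp V|\mathbf Z$. Since $sep(A,B|\mathbf ZV)$, symmetry and weak transitivity2 give $A\not\perp B|\mathbf Z$. ■

Completeness comes from the same lemma.

**Theorem 4** *For the MUI map $G$ of any WT graphoid $M$, if $\mathbf X\not\perp\mathbf Y|\mathbf Z$ is in $WT^{sep(G)}_{bas(M)}$, then $con(\mathbf X,\mathbf Y|\mathbf Z)$.*

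**Proof** The members of $bas(M)$ satisfy $con$, since $n_\emptyset(A,B)=1$ for adjacent nodes. We show that the rules remain true with $con$ in place of $\not\perp$.

Symmetry, weak union and intersection are immediate from (1) and (2), because each involves only one free set. Respectively, they transpose the table of counts, add columns to it, and delete columns of zeros. Contraction2 follows from intersection by monotonicity.

In decomposition and contraction1, the nodes of $\mathbf W$ can be moved one at a time, with monotonicity supplying the separation needed at each step of contraction1. So we may take $\mathbf W=V$. For the four remaining rules, put $\mathbf R=\mathbf U\setminus(\mathbf{XYZ}V)$, and let $A$ range over $\mathbf X$ and $B$ over $\mathbf Y$.

- **Decomposition.** Some $n_{\mathbf RV}(A,B)$ is 1. By Lemma 1, either $n_{\mathbf R}(A,B)=1$, or $n_{\mathbf R}(A,B)=0$ and $n_{\mathbf R}(A,V)=n_{\mathbf R}(V,B)=1$. In both cases $con(\mathbf X,\mathbf YV|\mathbf Z)$.

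- **Contraction1.** Every $n_{\mathbf R}(A,V)$ is 0, so some $n_{\mathbf R}(A,B)$ is 1. Both bounds in Lemma 1 then equal 1, and hence $con(\mathbf X,\mathbf Y|\mathbf Z)$.

- **Weak transitivity2.** Decomposition turns $con(\mathbf X,V|\mathbf Z)$ into $con(\mathbf X,V\mathbf Y|\mathbf Z)$, and intersection with $sep(\mathbf X,\mathbf Y|\mathbf ZV)$ gives $con(\mathbf X,V|\mathbf{ZY})$. Thus some $n_{\mathbf R}(A,V)$ is 1. Symmetrically, some $n_{\mathbf R}(V,B)$ is 1. The separation gives $n_{\mathbf R}(A,B)=0$, so $n_{\mathbf RV}(A,B)=0+1\cdot1$ by Lemma 1. Hence $con(\mathbf X,\mathbf Y|\mathbf Z)$.

- **Weak transitivity1.** Its premises never hold together. By monotonicity they imply those of weak transitivity2, and hence $con(\mathbf X,\mathbf Y|\mathbf Z)$, which contradicts $sep(\mathbf X,\mathbf Y|\mathbf Z)$. ■

If $G$ is a forest, every count is 0 or 1, so $con$ is the negation of $sep$. As in Peña et al. (2009), one recovers the result of Becker et al. (2000) that the independencies of $M$ are then exactly the separations of $G$.

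## 5. Discussion

Theorems 3 and 4 are Theorems 5 and 6 of Peña et al. (2009) at full strength. They cover arbitrary sets of nodes and all eight rules, and they characterize derivability as well as guaranteeing dependence in $M$. That paper also constructs discrete distributions faithful to any undirected graph. The construction motivates using $sep$ in the premises of the rules, but neither theorem logically depends on it.

Several ingredients above are inherited. Proving completeness by closure under the rules is the plan of the original proof. So is the use, for soundness, of weak union with contraction1 and of weak transitivity at an interior node; Becker et al. (2000) had already split paths in this way for trees. Descending induction on the conditioning set is familiar from the proof that the pairwise Markov property implies the global one (Pearl and Paz, 1987; Pearl, 1988). Replacing the conditioning set by the free set is the duality of Matúš (1992), which Peña (2013) used to carry the criterion over to covariance graphs.

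The simplification is that paths are cut and joined only once, in Lemma 1. Soundness no longer needs an auxiliary partition of the graph, because its induction starts at the dependence base itself. Completeness no longer needs separate arguments for the existence and uniqueness of a path, because a count equal to 1 supplies both. The count also explains the form of the criterion: the two ways to satisfy $1=a+bc$ correspond to contraction and to weak transitivity.

Completeness here is relative to the stated rules, as in the original theorem. Peña et al. (2009) also ask whether $con$ captures every dependence common to all WT graphoids with a given MUI map. That is a separate question, which we have not addressed.
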